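# SHARP BANDWIDTH CONDITIONS FOR ROBUST NONPARAMETRIC REGRESSION UNDER MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the window of a local $M$-estimate of regression may fill up if the estimate is to be strongly consistent at almost every point, whatever the law of the regressors. Let $\kappa_T=o(T)$ be nondecreasing and equal to $Th_T^p$ for kernel weights, or to $k_T$ for nearest neighbor weights. We use radial nonincreasing kernels, positive on the closed unit ball in the second case, and the usual conditions on kernel tails, score and scale. For $\varphi$-mixing processes with any rate, and for geometrically $\alpha$-mixing processes, $\kappa_T/\log\log T\to\infty$ suffices. If $\alpha(n)=O(a(n))$, where $a$ is log-convex and $\sup_{t\ge1}a(2t)/a(t)<1$, it suffices that $\sum_Ta(\varepsilon\kappa_T)/T<\infty$ for all $\varepsilon>0$. For uniform weights, an odd score and the MAD scale, these conditions are necessary for consistency over the respective classes of processes. We also treat complete convergence and, under geometric $\alpha$-mixing, prove an iterated logarithm bound.

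*AMS subject classifications.* Primary 62G08; secondary 62G35, 62M10, 60F15.

*Key words and phrases.* Robust regression, kernel weights, nearest neighbor weights, mixing, distribution-free strong consistency.

## 1. Introduction

Let $Z_t=(X_t,Y_t)$, $t\ge1$, be a strictly stationary process in $\mathbb R^p\times\mathbb R$. Write $\mu$ for the law of $X_t$ and $F(\cdot|x)$ for the conditional distribution function of $Y_t$ given $X_t=x$. The kernel estimate of the latter is

$$F_{T,h}(y|x)=\frac{\sum_{t\le T}K((X_t-x)/h)\,1\{Y_t\le y\}}{\sum_{t\le T}K((X_t-x)/h)},\tag{1.1}$$

taken to be the point mass at $0$ if the denominator vanishes.

For a distribution $G$, let $s(G)$ be the median absolute deviation from the median (MAD), replaced by $1$ if $G$ has an atom of mass at least $1/2$. Given a score $\psi$, let $\Theta(G)$ be the root $u$ of

$$\int\psi\big((y-u)/s(G)\big)\,dG(y)=0.\tag{1.2}$$

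The robust regression function and its estimate are $g(x)=\Theta(F(\cdot|x))$ and $g_{T,h}(x)=\Theta(F_{T,h}(\cdot|x))$.

Boente and Fraiman (1989b) proved that $g_{T,h_T}(x)\to g(x)$ a.s. for $\mu$-almost all $x$, with no condition on $\mu$. Under geometric $\alpha$-mixing their theorem needs $Th_T^p$ to grow like a power of $T$. Under $\varphi$-mixing it needs $Th_T^p/(n_T\log T)\to\infty$, where $n_T$ is determined by the mixing rate. Their nearest neighbor theorem also needs a density.

Much less is needed for independent data. Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984) obtained distribution-free results for bounded responses when $Th_T^p/\log T\to\infty$. Devroye (1982) identified $k_T/\log\log T\to\infty$ as the condition for strong consistency of nearest neighbor estimates with regular sequences $k_T$.

For dependent data, Irle (1997) and Walk (2010) treated linear estimates under slow mixing by covariance and moment methods, which suit windows containing a power of $T$ observations. Lovas and Tukora (2026) gave deviation bounds for median-of-means kernel estimates. Better exponential inequalities have also become available [Merlevède, Peligrad and Rio (2009), Rio (2017)]. Inserted in the proof of Boente and Fraiman, Theorem 6.1 of Rio (2017) gives the condition $Th_T^p/\log^2T\to\infty$ for geometric $\alpha$-mixing. For polynomial rates its remainder term still calls for a power of $T$.

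We find the exact conditions. In both cases studied by Boente and Fraiman the boundary is $\log\log T$, as for independent data. If $\alpha(n)=O(n^{-\gamma})$ for some $\gamma>0$, the condition is $\sum_TT^{-1}(Th_T^p)^{-\gamma}<\infty$, so a power of $\log T$ is enough. The same conditions apply to nearest neighbor weights, without a density.

The main tool is Lemma 4.3. It compares a local sum with a sum of independent blocks, and its error, once integrated over $x$, is proportional to the local sample size instead of $T$.

Sections 2 and 3 contain the statements for kernel and nearest neighbor weights. Section 4 studies the estimates of the conditional distribution function and proves sufficiency. Section 5 proves necessity.

## 2. Asymptotic results for kernel weights

Fix any norm on $\mathbb R^p$, and let $B(x,r)$ be the closed ball. As usual, $\alpha(n)$ and $\varphi(n)$ are the suprema of $|P(A\cap A')-P(A)P(A')|$ and of $|P(A'|A)-P(A')|$ over $t$, $A\in\sigma(Z_i:i\le t)$ and $A'\in\sigma(Z_i:i\ge t+n)$. Of the following assumptions, A1, A2 and H2 are those of Boente and Fraiman (1989b), up to normalization.

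**A1.** The function $\psi$ is bounded, continuous and strictly increasing, and takes both signs.

**A2.** For $\mu$-almost all $x$, either (a) $s$ is weakly continuous at $F(\cdot|x)$, or (b) $\psi$ is odd and $F(\cdot|x)$ is continuous and symmetric about some point.

**H1.** One of the following holds.

(a) $\varphi(n)\to0$. In this case we put $a(t)=e^{-t}$.

(b) $\alpha(n)=O(a(n))$, where $a:[0,\infty)\to(0,1]$ is nonincreasing and log-convex, $a(0)=1$, and $a(2t)\le\rho a(t)$ for some $\rho<1$ and all $t\ge1$.

**H2.** $K$ is Borel and $c_1H(\|u\|)\le K(u)\le H(\|u\|)$. Here $c_1>0$, and $H\ge0$ is nonincreasing and positive near $0$, with $H(0)=1$ and $t^pH(t)\to0$ as $t\to\infty$. We call $K$ *radial* if $K(u)=H(\|u\|)$.

The last two assumptions concern a positive sequence $\kappa_T$.

**H3.** $\kappa_T$ is nondecreasing and $\sum_Ta(\varepsilon\kappa_T)/T<\infty$ for every $\varepsilon>0$.

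**H4.** $\sum_Ta(\varepsilon\kappa_T)<\infty$ for every $\varepsilon>0$.

REMARK 2.1. For nondecreasing $\kappa_T$, H3 amounts to $\sum_ja(\varepsilon\kappa_{2^j})<\infty$ for all $\varepsilon$, and the two conditions read as follows.

| Dependence | H3 | H4 |
|---|---|---|
| $\varphi$-mixing, or geometric $\alpha$-mixing | $\kappa_T/\log\log T\to\infty$ | $\kappa_T/\log T\to\infty$ |
| $a(t)=\exp(-ct^\gamma)$, $0<\gamma<1$ | $\kappa_T^\gamma/\log\log T\to\infty$ | $\kappa_T^\gamma/\log T\to\infty$ |
| $a(t)=(1+t)^{-\gamma}$, $\gamma>0$ | $\sum T^{-1}\kappa_T^{-\gamma}<\infty$ | $\sum\kappa_T^{-\gamma}<\infty$ |

The next lemma is due to Boente and Fraiman (1989a). We recall the argument.

**LEMMA 2.1.** *Under A1 and A2, $\Theta$ is weakly continuous at $F=F(\cdot|x)$ for $\mu$-almost all $x$.*

PROOF. Let $G_n\to F$ weakly. Then $s(G_n)$ eventually lies in a compact subset of $(0,\infty)$; in case (b) this follows from tightness and the continuity of $F$. Along a subsequence on which $s(G_n)\to s_0$, the left side of (1.2) converges for each $u$ to $\int\psi((y-u)/s_0)\,dF(y)$. This limit is strictly decreasing in $u$, and in either case of A2 it vanishes at $\Theta(F)$. Hence the roots converge. □

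Recall that $\xi_T\to\xi$ *completely* if $\sum_TP(|\xi_T-\xi|>\varepsilon)<\infty$ for all $\varepsilon>0$.

**THEOREM 2.1.** *Assume A1, A2, H1 and H2, and let $h_T\le h_T'\to0$. The following hold for $\mu$-almost all $x$.*

(a) *If $K$ is radial and $Th_T^p\ge\kappa_T$ for a sequence satisfying H3, then*
$$\sup_{h_T\le h\le h'_T}|g_{T,h}(x)-g(x)|\to0\quad a.s.$$

(b) *If $\kappa_T=Th_T^p$ satisfies H4, then $g_{T,h_T}(x)\to g(x)$ completely.*

Neither series condition can be weakened.

**THEOREM 2.2.** *Let $\psi$ be odd and satisfy A1, and let $K$ be the indicator of $B(0,1)$. For each $a$ as in H1(b) there is a stationary process with $\alpha(n)\le a(n)$ and $Z_t$ uniform on $[0,1]^p\times[-1,1]$, so that $g=0$, with the following properties. Let $x\in(0,1)^p$, $h_T\to0$ and $\kappa_T=Th_T^p\to\infty$.*

(a) *If $\kappa_T$ is nondecreasing and H3 fails, then $\limsup_Tg_{T,h_T}(x)>0$ a.s.*

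(b) *If H4 fails, then $g_{T,h_T}(x)$ does not converge completely to $0$.*

*For $a(t)=e^{-t}$ the process can be chosen with $\varphi(n)\le e^{-n}$.*

To state a rate, let $\bar F_h(y|x)$ be the ratio of the expectations of the numerator and denominator in (1.1).

**THEOREM 2.3.** *Suppose that $\alpha(n)=O(e^{-cn})$ for some $c>0$, that $K$ is radial and satisfies H2, that $h_T\le h_T'\to0$, and that $Th_T^p/\log\log T\to\infty$. For $\mu$-almost all $x$, almost surely and uniformly in $h_T\le h\le h'_T$,*

$$\sup_y|F_{T,h}(y|x)-\bar F_h(y|x)|=O\bigg(\sqrt{\frac{\log\log T}{Th^p}}\bigg).$$

*Suppose also that A1 and A2(b) hold, $\psi'$ is continuous and positive, $K$ has bounded support, and $\sup_y|F(y|z)-F(y|x)|=O(\|z-x\|^\beta)$ as $z\to x$, for some $\beta>0$. Then, in the same sense,*

$$g_{T,h}(x)-g(x)=O\bigg(\sqrt{\frac{\log\log T}{Th^p}}+h^\beta\bigg).$$

REMARK 2.2. Each bandwidth condition of Boente and Fraiman (1989b) implies $Th_T^p/\log T\to\infty$. Thus Theorem 2.1(b) already contains the consistency assertion of their Theorem 2.1, for all their kernels. The uniformity in part (a), in the spirit of Einmahl and Mason (2005), allows data-dependent bandwidths. We do not treat $\alpha$-mixing rates slower than every power, or qualitative robustness.

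## 3. Asymptotic results for nearest neighbor weights

Let $d_{T,k}$ be the $k$th smallest of the distances $\|X_t-x\|$, $t\le T$. Define $\hat F_{T,k}$ and $\hat g_{T,k}$ by taking $h=d_{T,k}$ in (1.1), with the convention $K(u/0)=1\{u=0\}$. For the uniform kernel, all observations tied at distance $d_{T,k}$ are therefore retained. We use the following assumptions.

**H2′.** $K$ is radial and satisfies H2, and either $H(1)>0$ or $\mu$ has a density.

**H3′.** $\kappa_T\le k_T\le k_T'=o(T)$, where $\kappa_T$ satisfies H3.

**THEOREM 3.1.** *Assume A1, A2, H1, H2′ and H3′. For $\mu$-almost all $x$,*
$$\max_{k_T\le k\le k_T'}|\hat g_{T,k}(x)-g(x)|\to0\quad a.s.$$
*If H1(b) holds with $a(t)=e^{-ct}$, then also, almost surely and uniformly in these $k$,*
$$\sup_y|\hat F_{T,k}(y|x)-\bar F_{d_{T,k}}(y|x)|=O\big(\sqrt{k^{-1}\log\log T}\big).$$

**THEOREM 3.2.** *Theorem 2.2 holds for $\hat g_{T,k_T}$, with the same processes, when $\kappa_T=k_T\to\infty$ and $k_T/T\to0$.*

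REMARK 3.1. Theorem 3.1 of Boente and Fraiman (1989b) admits some nonradial kernels that H2′ excludes. For radial kernels with $H(1)>0$, including the uniform one, Theorem 3.1 above removes their density assumption.

## 4. Estimates of the conditional distribution function

A *ball about $x$* is an open or closed ball with center $x$, possibly empty or equal to $\mathbb R^p$. The largest one with mass at most $v$ is

$$B_v(x)=\{z:\mu(B(x,\|z-x\|))\le v\}.$$

Let $\mathcal F(x,v)$ be the class of Borel functions $f:\mathbb R^{p+1}\to[0,1]$ that vanish outside $B_v(x)\times\mathbb R$. For an interval $J$ of integers put

$$S(J,f)=\sum_{t\in J}\big(f(Z_t)-Ef(Z_t)\big),\qquad c_m(f)=\operatorname{Cov}(f(Z_1),f(Z_m)).$$

Constants $C$ may depend on the process and on parameters that have been fixed. They never depend on $n,k,q,J$ or $f$.

We shall integrate suprema over $\mathcal F(x,v)$ of quantities that are $L^1$-continuous in $f$. These suprema may be restricted to $f=f_01_{B_v(x)}$, with $f_0$ in a fixed countable set. They are therefore Borel in $x$, and to bound their integrals it suffices to consider Borel selections $x\mapsto f_x$.

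The first lemma is a version of the Hilbert space covariance inequality of Dehling and Philipp (1982). Covariances are taken without complex conjugation.

**LEMMA 4.1.** *Let $\xi,\zeta$ be random elements of a separable complex space $L^2(\nu)$, with norms at most $b_1,b_2$. Suppose they are measurable with respect to $(Z_i)_{i\le t}$ and $(Z_i)_{i\ge t+m}$, respectively. Then*
$$\int|\operatorname{Cov}(\xi,\zeta)|\,d\nu\le8b_1b_2\alpha(m).$$

PROOF. After multiplying $\xi$ by a nonrandom function of modulus one, we may suppose the covariance is nonnegative. It then suffices to bound $\operatorname{Re}\int\operatorname{Cov}(\xi,\zeta)\,d\nu$. By approximation, let $\xi,\zeta$ take finitely many values $\xi_i,\zeta_j$, on events $A_i,A_j'$. The quantity to be bounded is $\sum p_{ij}\operatorname{Re}\int\xi_i\zeta_j\,d\nu$, where $p_{ij}=P(A_i\cap A'_j)-P(A_i)P(A'_j)$. The scalar covariance inequality gives $|\sum p_{ij}u_iv_j|\le4\alpha(m)$ for $u_i,v_j\in[-1,1]$. By Grothendieck's inequality, this bound is at most doubled when the products $u_iv_j$ are replaced by inner products of vectors in the unit ball of a real Hilbert space. □

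Part (i) of the next lemma is a form of Stone's (1977) lemma. Part (ii) is a maximal version of the integrated covariance bounds in Chapter 1 of Rio (2017).

**LEMMA 4.2.** (i) *$\mu\{x:z\in B_v(x)\}\le Cv$ for all $z$ and $v>0$.*

(ii) *Assume H1(b), and let $w\ge0$ satisfy $\sum_mw(m)a(m)<\infty$. There are Borel sets $E_M$, with $\mu(E_M)\to1$ as $M\to\infty$, such that*

$$\sum_{m\ge1}w(m)|c_m(f)|\le Mv\qquad(x\in E_M,\ v>0,\ f\in\mathcal F(x,v)).\tag{4.1}$$

PROOF. We use Besicovitch's theorem: if each point of a bounded set is the center of a given closed ball of positive radius, then countably many of these balls cover the set with multiplicity at most $N_p$, a constant. It suffices to estimate bounded parts of the sets in question.

(i) Apply the theorem to the balls $B(x,\|z-x\|)$ of mass at most $v$, $x\ne z$. They all contain $z$, so at most $N_p$ are selected. The point $x=z$ contributes at most $v$.

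(ii) Suppose (4.1) fails at $x$. By Fatou's lemma and the right continuity of $r\mapsto\mu(B(x,r))$, there are a closed ball $B$ about $x$, of positive radius, and a function $0\le f\le1_{B\times\mathbb R}$ with $\sum w(m)|c_m(f)|>M\mu(B)$. Select a Besicovitch family $(B_i,f_i)$. Since $\sum_if_i^2\le N_p$, Lemma 4.1 with counting measure gives $\sum_i|c_m(f_i)|\le8N_p\alpha(m-1)$, where $\alpha(0)=1$. Log-convexity gives $a(m-1)\le a(m)/a(1)$. Hence $\sum_i\mu(B_i)\le C/M$, and the set where (4.1) fails has outer measure at most $C/M$. □

For a block length $q$ and $\lambda>0$, write

$$\Gamma(\lambda)=\sum_j\max_\pm\log E\exp\big\{\pm\lambda S\big(J\cap((j-1)q,jq],f\big)\big\}.$$

**LEMMA 4.3** (Exponential inequality with an integrated remainder). *Assume H1(b), and let $0<k\le n$, $1\le q\le n$ and $v=k/n$. There is a function $R=R_{n,k,q}\ge0$ with $\int R\,d\mu\le Cka(q)$ such that*

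$$E(|S(J,f)|-2z)_+\le4\lambda^{-1}e^{\Gamma(\lambda)-\lambda z}+R(x)\tag{4.2}$$

*for all $x$, all intervals $J\subset[1,n]$, all $f\in\mathcal F(x,v)$ and all $\lambda,z>0$.*

PROOF. Let $U_1,\dots,U_N$ be the uncentered sums of $f(Z_t)$ over the intersections of $J$ with the odd-numbered blocks. Append zeros so that $N$ is a power of $2$, with $N\le4n/q$. Let $U=\sum U_j$, and let $U^*$ be the sum of independent copies of the $U_j$. Define

$$R_1(x)=\sup_{J,f,c}\big|E|U-c|-E|U^*-c|\big|,$$

where $c$ ranges over $\mathbb R$. We claim that $\int R_1\,d\mu\le Cka(q)$.

Let $J,f,c$ be Borel functions of $x$. By Lemma 4.2(i), $\int U_j\,d\mu\le b:=Cqv$ on every sample path. Put

$$\nu(dx,d\tau)=\mu(dx)\frac{d\tau}{\pi\tau^2},\qquad e_I=\exp\Big(\mathrm i\tau\sum_{j\in I}U_j\Big).$$

The identity $|u|=\int_{\mathbb R}(1-\cos\tau u)(\pi\tau^2)^{-1}d\tau$ shows that

$$\|e_I-1\|^2_{L^2(\nu)}\le2b|I|.\tag{4.3}$$

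It also reduces the claim to a bound on $\int|Ee_{[1,N]}-\prod_jEe_{\{j\}}|\,d\nu$. By repeated halving, this integrand is at most $\sum|\operatorname{Cov}(e_I,e_{I'})|$, where $(I,I')$ runs over the pairs of left and right halves of dyadic subintervals of $[1,N]$.

Consider a pair $I=(j_0-2^l,j_0]$, $I'=(j_0,j_0+2^l]$. With $I'_r=\{j\in I':j\ge j_0+2^r\}$ we have

$$e_{I'}-1=\sum_{r=0}^l(e_{I'_r}-e_{I'_{r+1}}).$$

By (4.3) the $r$th term has norm at most $(2b2^r)^{1/2}$. It depends on observations at least $2^rq$ later than those entering $e_I$. Lemma 4.1, applied to this term and $e_I-1$, yields

$$\int|\operatorname{Cov}(e_I,e_{I'})|\,d\nu\le16b\sum_{r\le l}2^{(l+r)/2}\alpha(2^rq).$$

There are $N2^{-l-1}$ pairs at level $l$. The total is thus at most

$$8Nb\sum_{r\ge0}\alpha(2^rq)\sum_{l\ge r}2^{(r-l)/2}\le Cka(q),$$

which proves the claim.

Now $(|u|-z)_+=\frac12|u-z|+\frac12|u+z|-z$ and $u_+\le e^{\lambda u}/\lambda$. Therefore

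$$E(|U-EU|-z)_+\le E(|U^*-EU|-z)_++R_1(x)\le2\lambda^{-1}e^{\Gamma(\lambda)-\lambda z}+R_1(x).$$

Adding the corresponding bound for the even-numbered blocks gives (4.2). □

**LEMMA 4.4.** *If $0\le f\le1_A$ and $\pi_A=P(Z_1\in A)$, then*

$$\Gamma(\lambda)\le\lambda^2|J|\sum_{m=1}^qe^{\lambda m}\big(\pi_A^2+|c_m(1_A)|\big),\tag{4.4}$$

$$\Gamma(\lambda)\le\lambda^2|J|e^{\lambda q}\sum_{m=1}^q|c_m(f)|.\tag{4.5}$$

PROOF. Put $\chi(u)=e^u-1-u$. For bounded $W$ we have $\log Ee^{W-EW}\le E\chi(W)$. Let $U$ be the sum of $f(Z_t)$ over one block, and $N$ the number of visits to $A$ in that block. Then

$$\chi(\pm\lambda U)\le\chi(\lambda N)=\lambda^2\int_0^N(N-u)e^{\lambda u}du\le\lambda^2\sum_{1\le i\le j\le N}e^{\lambda(j-i+1)}.$$

The $i$th and $j$th visits are at least $j-i$ apart in time. So the last sum is at most $\sum_{t\le t'}1_A(Z_t)1_A(Z_{t'})e^{\lambda(t'-t+1)}$, with $t,t'$ in the block. Taking expectations and summing over blocks proves (4.4). For (4.5), use $\chi(\pm\lambda(U-EU))\le\frac12\lambda^2e^{\lambda q}(U-EU)^2$. □

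Fix $\varepsilon\in(0,1)$ and let $\mathcal K(n,\kappa)=\{\min(n,2^l\kappa):l\ge0\}$. Define

$$D_{n,k}(x)=\sup_{J\subset[1,n],\ f\in\mathcal F(x,k/n)}E\big(|S(J,f)|/k-2\varepsilon\big)_+,\qquad \bar D_{n,\kappa}=\sum_{k\in\mathcal K(n,\kappa)}D_{n,k}.$$

**LEMMA 4.5.** *Under H1 there are sets $E_M$ with $\mu(E_M)\to1$ and, for each $M$ and $\varepsilon$, constants $\delta\in(0,1)$ and $C$, such that*

$$\int_{E_M}\bar D_{n,\kappa}\,d\mu\le C\big(a(\delta\kappa)+n^{-2}\log n\big)\qquad(1/\delta\le\kappa\le n).$$

PROOF. The set $\mathcal K(n,\kappa)$ has $O(\log n)$ elements, and $a$ decreases geometrically along doublings. It is therefore enough to prove

$$\int_{E_M}D_{n,k}\,d\mu\le C(a(\delta k)+n^{-2})\qquad(1/\delta\le k\le n).\tag{4.6}$$

Since $D_{n,k}\le2$, we may assume that $n$ is large. Put $v=k/n$.

(a) *The $\varphi$-mixing case.* Take $E_M=\mathbb R^p$. Let $\lambda\le1/4$ and choose $m$ with $\varphi(m)\le\lambda^2$. Split $J$ into $m$ progressions of step $m$. Cut each into consecutive groups of $L=\max(1,\lfloor1/(4v)\rfloor)$ terms, the last group possibly being shorter. As $Lv\ge1/8$, each progression has at most $8k/m+1$ groups.

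Let $U$ be the sum of $f(Z_t)$ over a group, and let $\mathcal G$ be generated by the earlier terms of its progression. Suppose $L>1$. Given the progression up to any term, a later visit to $B_v(x)$ within the group has probability at most $Lv+\lambda^2\le1/2$. Conditioning at successive visits gives $P(U>u|\mathcal G)\le2^{1-u}$ for $u\ge0$, and this is trivial when $L=1$. Consequently

$$|E(U|\mathcal G)-EU|\le\int_0^\infty\min(\lambda^2,2^{1-u})\,du\le5\lambda.$$

By Taylor's formula and the tail bound, $E(e^{\pm\lambda(U-EU)}|\mathcal G)\le e^{C_0\lambda^2}$ with an absolute constant $C_0$. Iterating within progressions and using convexity across them, we get

$$Ee^{\pm\lambda S(J,f)/m}\le\exp\{C_0\lambda^2(8k/m+1)\}.$$

With $\lambda\le\varepsilon/(8C_0)$ and $\delta=\varepsilon\lambda/m$, this gives $D_{n,k}\le Ce^{-\delta k}$.

(b) *The $\alpha$-mixing case.* Put $\Phi=-\log a$, so that $\Phi(t)/t$ is nonincreasing and $\Phi(1)>0$. Choose $\gamma\in(0,1]$ with $a(t)=O(t^{-2\gamma})$. Take the sets $E_M$ of Lemma 4.2 for

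$$w(m)=m^{-1}\Phi(m)e^{\Phi(m)/2}+m^{\gamma-1}.$$

This is allowed because $\Phi e^{-\Phi/2}\le Ca^{1/4}$. Set

$$\eta=\min\Big(\frac\gamma{16},\frac\varepsilon{4M}\Big),\quad\delta=\frac{\eta\varepsilon}4,\quad q=\lceil\delta k\rceil,\quad\Lambda=\min(\Phi(q),2\log n),\quad\lambda=\frac{\eta\Lambda}q.$$

Then $\lambda qe^{\lambda q}\le n^{4\eta}$. For $m\le q$ we have $\lambda\le\eta\Phi(m)/m$, and hence $\lambda e^{\lambda m}\le\eta w(m)$.

Let $x\in E_M$. If $k\le\sqrt n$, then (4.1) and (4.4), with $A=B_v(x)\times\mathbb R$, give

$$\Gamma(\lambda)\le\lambda k(n^{4\eta-1/2}+\eta M).$$

If $k>\sqrt n$, use (4.5) and the inequality $q^{-1}\le q^{-\gamma}m^{\gamma-1}$, $m\le q$, to obtain

$$\Gamma(\lambda)\le\lambda kMn^{4\eta}q^{-\gamma}\le\lambda kM\delta^{-\gamma}n^{-\gamma/4}.$$

In both cases $\Gamma(\lambda)\le\varepsilon\lambda k/2$ for large $n$. Also $\varepsilon\lambda k/2\ge\Lambda$, since $q\le2\delta k$, and $\Lambda$ is bounded away from zero. Lemma 4.3 with $z=\varepsilon k$ now gives $D_{n,k}(x)\le Ce^{-\Lambda}+R(x)/k$, which implies (4.6). □

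### 4.1. Uniform bounds over concentric balls

Put

$$\Delta_T(B)=\sup_y\big|S([1,T],1_{B\times(-\infty,y]})\big|,\qquad b_T=\log\log T.$$

**THEOREM 4.1.** *For $\mu$-almost all $x$, the following hold almost surely, uniformly over all balls $B$ about $x$.*

(i) *Under H1 and H3, $\Delta_T(B)=o(T\mu(B)+\kappa_T)$.*

(ii) *If $\alpha(n)=O(e^{-cn})$, then $\Delta_T(B)=O\big(\sqrt{T\mu(B)b_T}+b_T\big)$.*

PROOF. Given $x,n,k$, call $Q=\{1,\dots,T\}\times B\times I$ a *box* if $0\le T\le n$, $B\subset B_{k/n}(x)$ is a ball about $x$, and $I$ is an open or closed left half-line, possibly empty or equal to $\mathbb R$. Put $N(Q)=\#\{t:(t,Z_t)\in Q\}$ and $S(Q)=N(Q)-EN(Q)$.

The measure $EN$ gives mass at most $k$ to the largest box. Take quantiles of this measure in each of the coordinates $t$, $\|z-x\|$ and $y$. For $0<u\le1$ this produces a nonrandom family $\mathcal Q(u)$ of at most $Cu^{-3}$ boxes such that every box satisfies $Q^-\subset Q\subset Q^+$, with $Q^\pm\in\mathcal Q(u)$ and $EN(Q^+\setminus Q^-)\le uk$. Atoms cause no difficulty, since both open and closed boundaries are allowed. Thus

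$$\sup_Q|S(Q)|\le\max_{Q\in\mathcal Q(u)}|S(Q)|+uk.\tag{4.7}$$

Below, $n=2^j$ with $j$ large. If $n/2<T\le n$, the least $k\in\mathcal K(n,\kappa)$ with $n\mu(B)\le k$ satisfies

$$B\subset B_{k/n}(x),\qquad k\le\kappa+4T\mu(B).\tag{4.8}$$

(i) Take $\kappa=\min(\kappa_{n/2},n)$ and $u=\varepsilon$. By (4.7) and Markov's inequality, the probability that $\sup_Q|S(Q)|>4\varepsilon k$ for some $k\in\mathcal K(n,\kappa)$ is at most $C\varepsilon^{-4}\bar D_{n,\kappa}(x)$. By Lemma 4.5 and H3, this is summable in $j$ for almost all $x\in E_M$. Apply the Borel–Cantelli lemma and (4.8), and let $\varepsilon\to0$ and $M\to\infty$ along sequences.

(ii) Use Lemma 4.2 with $a(t)=e^{-ct}$ and $w(m)=e^{cm/2}$, and let $x\in E_M$. Put $b=\log j$, let $k\in\mathcal K(n,b)$, and set $v=k/n$ and $q=\lceil(3/c)\log(jk)\rceil=O(j)$. Let $i_0$ be the largest integer with $2^{i_0}\le\sqrt{k/b}$.

For $1\le i\le i_0$, each box of $\mathcal Q(2^{-i})$ contains a "parent" in $\mathcal Q(2^{1-i})$ whose expected count is smaller by at most $2^{1-i}k$. For $i=0$ the parent is empty. The difference between a box and its parent is a disjoint union of two pieces $J\times A$, where $J$ is an interval, $A\subset B_v(x)\times\mathbb R$ and $|J|\pi_A\le2^{1-i}k$. There are at most $C8^i$ pieces at level $i$. For each of them, (4.1) gives

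$$|c_m(1_A)|\le\min(\pi_A,Mve^{-cm/2})\le\sqrt{M\pi_Av}\,e^{-cm/4}.$$

Take $\lambda_i=(c/12)2^{i/4}\sqrt{b/k}$, which is at most $(c/12)(b/k)^{3/8}$. If $k\le\sqrt n$, then $vqe^{\lambda_iq}\le Cvj(jk)^{1/4}\le C$, and we use (4.4) together with $\pi_A^2\le v\sqrt{\pi_Av}$. If $k>\sqrt n$, then $\lambda_iq\le C$, and we use (4.5). In either case

$$\Gamma(\lambda_i)\le C\lambda_i^2|J|\sqrt{\pi_Av}\le C\lambda_i^22^{-i/2}k\le C_1b.$$

With $z_i=((C_1+3)b+3i)/\lambda_i$, Lemma 4.3 yields

$$P(|S(J,1_A)|>3z_i)\le Cj^{-3}e^{-3i}+CR_{n,k,q}(x).$$

The sum over all pieces is at most $Cj^{-3}+Ck^{3/2}R_{n,k,q}(x)$, whose integral is $O(j^{-3})$. There are $O(j)$ values of $k$. Hence, for almost all $x\in E_M$, almost surely only finitely many of these events occur. For large $j$, (4.7) then gives

$$\sup_Q|S(Q)|\le6\sum_{i\le i_0}z_i+2^{-i_0}k\le C\sqrt{kb}.$$

Together with (4.8), this proves (ii). □

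### 4.2. Consistency for kernel weights

Write $K_h(z)=K((z-x)/h)$, $H_h(z)=H(\|z-x\|/h)$ and $m_T(h)=TEK_h(X_1)$. The sets $B^u=\{H_h>u\}$ are balls about $x$, and

$$H_h=\int_0^11_{B^u}\,du.\tag{4.9}$$

For almost all $x$, $\liminf_{h\to0}\mu(B(x,h))/h^p>0$ [Devroye (1981), Lemma 2.2]. Hence, for some $c(x)>0$,

$$m_T(h)\ge c(x)Th^p\qquad(0<h\le1).\tag{4.10}$$

Moreover, for almost all $x$,

$$\bar F_h(y|x)\to F(y|x)\quad\text{as }h\to0,\text{ for every rational }y.\tag{4.11}$$

This is Lemma 1 of Greblicki, Krzyżak and Pawlak (1984), and it can be checked as follows. Given $\eta>0$, the differentiation theorem provides $r$ such that the $\mu$-average of $|F(y|\cdot)-F(y|x)|$ is at most $\eta$ on every ball about $x$ inside $B(x,r)$. This applies to $B^u$ when $u\ge H(r/h)$. By (4.9) and (4.10), the error in (4.11) is at most $\eta/c_1+H(r/h)/(c(x)h^p)$, and the second term tends to zero.

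PROOF OF THEOREM 2.1. (a) By (4.9) and Theorem 4.1(i), the numerator and denominator of (1.1) differ from their means by $o(m_T(h)+\kappa_T)$, uniformly in $y$ and $h$. By (4.10), $\sup_y|F_{T,h}(y|x)-\bar F_h(y|x)|\to0$ a.s., uniformly in $h\in[h_T,h_T']$. On this event, (4.11) shows that $F_{T,h}(\cdot|x)\to F(\cdot|x)$ weakly along every choice of $h$ in these intervals. Apply Lemma 2.1.

(b) Take $h=h_T$ and $y\le\infty$. Then $f(z,y')=K_h(z)1\{y'\le y\}$ equals $\int_0^1f_u\,du$, where $f_u=1_{B^u}f/H_h$. Let $k_u$ be the least element of $\mathcal K(T,\kappa_T)$ with $T\mu(B^u)\le k_u$. Then $f_u\in\mathcal F(x,k_u/T)$, and by (4.10)

$$\bar k:=\int_0^1k_u\,du\le\kappa_T+2m_T(h)/c_1\le C(x)m_T(h).$$

Convexity gives $E(|S([1,T],f)|-2\varepsilon\bar k)_+\le\bar k\bar D_{T,\kappa_T}(x)$, so

$$P\big(|S([1,T],f)|>3\varepsilon C(x)m_T(h)\big)\le\bar D_{T,\kappa_T}(x)/\varepsilon.$$

By Lemma 4.5 and H4, the right side is summable for almost all $x$. With (4.11), it follows that $F_{T,h_T}(y|x)\to F(y|x)$ completely for all rational $y$. By Lemma 2.1, any prescribed accuracy for $\Theta$ is guaranteed by sufficient accuracy of the distribution function at finitely many rationals. □

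PROOF OF THEOREM 2.3. By (4.9), Theorem 4.1(ii) and the Cauchy–Schwarz inequality, the numerator and denominator of (1.1) have errors $O(\sqrt{m_T(h)b_T}+b_T)$. The first assertion follows from (4.10).

For the second, write $F=F(\cdot|x)$ and $G=F_{T,h}(\cdot|x)$, and note that $\|\bar F_h(\cdot|x)-F\|_\infty=O(h^\beta)$. Eventually $s(G)$ lies in a fixed compact subset of $(0,\infty)$. The function $\Psi(u)=\int\psi((y-u)/s(G))\,dF(y)$ vanishes at $g(x)$. Since $\psi'$ is continuous and positive, $|\Psi(u)|\ge c'\min(1,|u-g(x)|)$ for a fixed $c'>0$. Integration by parts gives $|\Psi(\Theta(G))|\le2\|\psi\|_\infty\|G-F\|_\infty$, and the result follows. □

### 4.3. Consistency for nearest neighbor weights

PROOF OF THEOREM 3.1. Let $x$ be in the support of $\mu$, and work on the event of Theorem 4.1(i). Each fixed ball $B(x,r)$, $r>0$, eventually contains more than $k_T'$ observations. Hence $d=d_{T,k}\to0$, uniformly in $k_T\le k\le k'_T$. As $B(x,d)$ contains at least $k$ observations,

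$$k\le T\mu(B(x,d))+o\big(T\mu(B(x,d))+\kappa_T\big).$$

So $T\mu(B(x,d))\ge k/2$ for large $T$. If $H(1)>0$, then $m_T(d)\ge H(1)k/2$. If $\mu$ has a density, choose $r\in(0,1)$ with $H(r)>0$. For almost all $x$ we have $\mu(B(x,rd))/\mu(B(x,d))\to r^p$, so again $m_T(d)\ge c'k$ with $c'>0$.

The bounds on the numerator and denominator of (1.1) derived from Theorem 4.1 hold simultaneously for all $h\ge0$. We may therefore take $h=d$ and use $m_T(d)\ge c'k$ in place of (4.10). For large $T$, the value $d=0$ occurs only if $x$ is an atom, and then $\bar F_0(\cdot|x)=F(\cdot|x)$. Both assertions now follow as in Section 4.2. □

## 5. Necessity of the bandwidth conditions

We prove Theorems 2.2 and 3.2 together. The examples occasionally repeat one observation many times, a device familiar from Doukhan, Massart and Rio (1994).

### 5.1. The processes

Let $Z'_i=(X_i',Y_i')$, $i\in\mathbb Z$, be independent and uniform on $[0,1]^p\times[-1,1]$. Independently, let $L_i$ be i.i.d. positive integers with

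$$P(L_i>t)=a(t)-a(t+1),\qquad t=1,2,\dots.$$

This defines a distribution because $a$ is convex. Put

$$\sigma(t)=\min\{i:i\le t<i+L_i\},\qquad Z_t=Z'_{\sigma(t)}.$$

The process is stationary with the required marginal law, and

$$P(t-\sigma(t)\ge q)\le\sum_{m\ge q}P(L_0>m)=a(q).\tag{5.1}$$

The past $(Z_t)_{t\le0}$ depends only on the variables with index $i\le0$. On $\{\sigma(n)\ge1\}$, the future $(Z_t)_{t\ge n}$ agrees with the process constructed from the indices $i\ge1$ alone. Hence $\alpha(n)\le a(n)$.

Convexity also gives $P(L_0>t)\ge(1-\rho)a(t)/t$ and $P(L_0>bt)\le a(t)/((b-1)t)$ for integers $b\ge2$. We may thus fix $b$ so that

$$P(t<L_0\le bt)\ge(1-\rho)a(t)/(2t).\tag{5.2}$$

For the $\varphi$-mixing example, take instead independent Bernoulli variables $\xi_i$ with $P(\xi_i=0)=e^{-1}$, and put $\sigma(t)=\max\{i\le t:\xi_i=1\}$ and $b=2$. Then $Z_t$ is a Markov chain that has been redrawn from its marginal law within $n$ steps with probability $1-e^{-n}$. So $\varphi(n)\le e^{-n}$, and $P(t-\sigma(t)\ge q)=e^{-q}=a(q)$.

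In both examples,

$$E|S([1,T],1_A)|\le2a(q)T\pi_A+\sqrt{qT\pi_A}.\tag{5.3}$$

The first term accounts for the times with $t-\sigma(t)\ge q$. Among the other times each $Z_i'$ appears at most $q$ times, so their centered sum has conditional variance at most $qT\pi_A$ given $\sigma$.

### 5.2. The effect of one long run

Fix $x\in(0,1)^p$ and an $\varepsilon$ for which the relevant series diverges. Let $T$ be large and write $m=T\mu(B(x,r))$. For kernel weights take $r=h_T$, and for nearest neighbor weights choose $r$ so that $m=k_T$. Then $m/\kappa_T$ is constant, $m\to\infty$ and $m/T\to0$. Let $\ell=\lceil\delta m\rceil$, with $\delta>0$ so small that eventually $2\ell\le\varepsilon\kappa_T$ and $2b\ell\le m/4$.

For $T/2<i\le3T/4$, define

$$G_{T,i}=\{2\ell<L_i\le2b\ell,\ X'_i\in B(x,r/4),\ Y'_i\ge1/2\}.$$

In the Markov example, replace the condition on $L_i$ by $\xi_i=1$, $\xi_{i+1}=\dots=\xi_{i+\ell}=0$. Let $N_T$ be the number of these events that occur. By (5.2), or directly in the Markov case,

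$$EN_T\ge c'a(\varepsilon\kappa_T)\tag{5.4}$$

for some $c'>0$. Fix $u,\eta\in(0,1/8]$ with $(2^pu+6\eta)\|\psi\|_\infty<\delta\psi(1/8)$, and let $A_T$ be the event that the estimate at $x$ exceeds $u$.

**LEMMA 5.1.** *$P(A_T|G_{T,i})\to1$ as $T\to\infty$, uniformly in $i$.*

PROOF. Construct $\tilde Z$ by replacing the variables that define $G_{T,i}$ with independent copies. Then $\tilde Z$ has the law of $Z$ and is independent of $G_{T,i}$. Given $G_{T,i}$, each of the following has probability tending to one, uniformly in $i$.

1. *$Z$ is obtained from $\tilde Z$ by overwriting at least $\ell$ terms with $Z'_i$, all at times in $[i,i+2b\ell)\subset[1,T]$.* In the first example it suffices that $\tilde L_i\le2\ell$ and that no interval $[i',i'+L_{i'})$ with $i'<i$ contains $i+\ell$. The latter fails with probability at most $a(\ell)$. In the Markov example it suffices that $\xi_t=1$ for some $t\in(i+\ell,i+2b\ell]$.

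2. *At most $\eta m$ times $t\in[i,i+2b\ell)$ have $\tilde X_t\in B(x,2r)$.* The expected number of such times is $O(m^2/T)=o(m)$.

3. *For all $h\le2r$ and all $y$, the number of $t\le T$ with $\tilde Z_t\in B(x,h)\times(-\infty,y]$ is within $\eta m$ of its mean.* This follows from (5.3) with $q=\lceil\sqrt m\rceil$, and (4.7) with $n=T$ and $k=2^pm$.

Suppose all three hold, and let $r/4\le h\le2r$. The responses in $B(x,h)$ then consist of between $\delta m$ and $m/4$ copies of $Y_i'$, and of other responses whose cumulative counts are within $2\eta m$ of $T\mu(B(x,h))F(y)$. Here $F$ is uniform on $[-1,1]$. In particular, $B(x,r/4)$ contains fewer than $m$ observations and $B(x,2r)$ contains more than $m$. So the bandwidth lies in $[r/4,2r]$ for nearest neighbor weights too.

The scale $s$ of these responses is at most $2$, and $\int\psi((y-u)/s)\,dF(y)\ge-u\|\psi\|_\infty$ because $\psi$ is odd. Integration by parts now gives

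$$\sum_{t\le T:\,X_t\in B(x,h)}\psi\Big(\frac{Y_t-u}s\Big)\ge\delta m\psi(1/8)-2^pmu\|\psi\|_\infty-6\eta m\|\psi\|_\infty>0.$$

Hence the root of (1.2) exceeds $u$. □

PROOF OF THEOREMS 2.2 AND 3.2. Lemma 5.1 gives $E(N_T1_{A_T})=(1-o(1))EN_T$. For fixed $T$, any two of the events $G_{T,i}$ are independent or disjoint, so $EN_T^2\le EN_T+(EN_T)^2$. By the Cauchy–Schwarz inequality,

$$P(A_T)\ge(1-o(1))\frac{EN_T}{1+EN_T}.$$

If H4 fails, (5.4) yields $\sum_TP(A_T)=\infty$. This proves (b).

For (a), restrict $T$ to large powers of $2$. Events belonging to different values of $T$ involve disjoint sets of indices and are independent. Thus $V_J=\sum_{j_0\le j\le J}N_{2^j}$ has variance at most $EV_J$. By (5.4) and the failure of H3, $EV_J\to\infty$, so $V_J/EV_J\to1$ in probability. On the other hand,

$$E\sum_{j_0\le j\le J}N_{2^j}1_{A_{2^j}^c}=o(EV_J).$$

It follows that $\sum_jN_{2^j}1_{A_{2^j}}=\infty$ a.s. Hence, with probability one, the estimate exceeds $u$ infinitely often. □
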